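\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\prox}{{\rm prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Oracle Complexity of Well-Posed Generalized Linear Projection Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dai, Wang and Zhang proposed to solve generalized linear projection equations $Ax+BP_K(x)=b$ by ascent descent methods for linearly constrained minimax problems, but their convergence theory does not cover these equations. We determine the oracle complexity of square equations of this form, for an arbitrary closed convex set $K$. The only assumption is that the solution is unique and depends Lipschitz continuously on $b$. If $\kappa$ is the condition number, then $\Theta(\kappa^2\log\epsilon^{-1})$ projections are necessary and sufficient for a deterministic method to reduce the residual by a factor $\epsilon$. The upper bound is attained by a single-loop ascent descent method and is independent of the dimension. The lower bound holds already for polyhedral cones, with $A$ and $B$ fully known. For general proximal mappings it also holds against randomized methods. Thus the accelerated rate ${\cal O}(\kappa\log\epsilon^{-1})$ of linear and of monotone equations does not extend, even in part, to well-posed projection equations. Finally, we show that one additional equation rules out every deterministic dimension-free bound, and we apply the method to absolute value equations and to minimax problems with joint linear constraints.
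\vskip 6pt\noindent\textbf{Key words}: generalized linear projection equations, generalized absolute value equations, minimax optimization, oracle complexity, lower bounds, $P$-matrix.
\vskip 6pt\noindent\textbf{AMS subject classification}: 90C33, 90C47, 90C60
\end{abstract}

\section{Problem setting}
This paper determines how many evaluations of $P$ are needed to solve
\begin{equation}\label{eq}
F(x):=Ax+BP(x)=b,
\end{equation}
where $A,B\in\R^{n\times n}$, $b\in\R^n$, and $P=\prox_\varphi$ is the proximal mapping of a proper lower semicontinuous convex function $\varphi$. We require only that the equation is well posed.

\begin{assumption}\label{ass}
There is $\mu>0$ such that $\|F(x)-F(x')\|\ge\mu\|x-x'\|$ for all $x,x'\in\R^n$.
\end{assumption}

Such an $F$ is onto (see Theorem \ref{upper}). So the assumption says exactly that \eqref{eq} has a unique solution for every $b$ and that this solution is Lipschitz continuous in $b$. We put $L=\|A\|+\|B\|$ and call $\kappa=L/\mu\ge1$ the condition number. Given a starting point $x^0$, an \emph{$\epsilon$-solution} is a point $x$ with $\|F(x)-b\|\le\epsilon\|F(x^0)-b\|$.

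\subsection{Applications}
\textbf{Generalized linear projection equations (GLPE).} If $\varphi$ is the indicator function of a closed convex set $K$, then \eqref{eq} reads $Ax+BP_K(x)=b$. For $A=I$ and $B=M-I$, the mapping $F$ is Robinson's normal map \cite{Rob} of the affine variational inequality $b\in Mz+N_K(z)$.

\textbf{Generalized absolute value equations (GAVE).} Since $|x|=2P_{\R^n_+}(x)-x$, the equation $Ax+B|x|=b$ is a GLPE.

\textbf{Minimax problems with joint linear constraints.} Dai, Wang and Zhang \cite{DWZ} study problems of the form
\begin{equation}\label{mm}
\min_x\max_y\ g(x)+x^TCy-h(y)\quad\mbox{subject to}\quad A_1x+A_2y+a=0,
\end{equation}
where $g$ and $h$ are proper lower semicontinuous convex functions. The stationarity conditions of \eqref{mm} are again an equation of the form \eqref{eq}.

\subsection{Related works}
In \cite{DWZ}, GAVE and GLPE are converted into problems of type \eqref{mm}, with the aim of solving them by a first-order method without special structure in $A$ and $B$. Fast convergence is observed for three different cones. However, the ${\cal O}(\epsilon^{-2}\log\epsilon^{-1})$ bound of that paper needs strong concavity, which these reformulations lack.

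Most global results for GAVE assume a contraction or monotonicity property; see the survey \cite{Hladik} and the recent papers \cite{WX,XQH}. Alcantara and Lee \cite{AL} prove global convergence of alternating projections for every $P$-matrix complementarity problem, using the explicit projection onto the complementarity set of the orthant. For general convex sets, the D-gap function \cite{Peng,YTF} is a smooth merit function, and Li, Meng and Yang \cite{LMY} give conditions under which it has the Kurdyka--\L ojasiewicz property and a descent method converges linearly. Closest in spirit to our upper bound, Su, Zhang and Zhao \cite{SZZ} show that stationary points of uniformly nondegenerate functions can be computed at a dimension-free cost. This corresponds to the case where $A$ and $B$ are multiples of the identity, so that $F$ is a gradient.

Two subclasses of \eqref{eq} can be solved with ${\cal O}(\kappa\log\epsilon^{-1})$ evaluations. If $P$ is linear, one applies conjugate gradients to the normal equations. If $F$ is monotone, one restarts the fast extragradient method \cite{LK}. On the other hand, acceleration is impossible for general Polyak--\L ojasiewicz functions \cite{YFL}, and lower bounds for nonlinear systems have been derived from a single scalar equation \cite{YG}. A hard instance for our class has to meet a stronger requirement: it must be a homeomorphism of the whole space, well conditioned for every right-hand side. We are not aware of a published lower bound for this class that is superlinear in $\kappa$.

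\subsection{Contribution}
An \emph{oracle algorithm} receives $A$, $B$, $b$ and $x^0$. It evaluates $P$ at adaptively chosen points, may perform any other computation, and returns a point. No linear span condition is imposed. Let ${\cal N}(\kappa,\epsilon)$ be the least number of evaluations with which a deterministic oracle algorithm finds an $\epsilon$-solution of every instance, in every dimension, of condition number at most $\kappa$.

\begin{theorem}\label{main}
For all $\kappa\ge10^4$ and $0<\epsilon\le1/50$,
$$
\frac{\kappa^2}{2\cdot10^8}\log\frac1\epsilon\ \le\ {\cal N}(\kappa,\epsilon)\ \le\ 3\left\lceil8\kappa^2\log\frac3{\epsilon^2}\right\rceil .
$$
The lower bound holds already for GLPE in which $A=I$ and $K$ is a polyhedral cone.
\end{theorem}

The constants have not been optimized. The individual results are as follows.
\begin{itemize}
\item We show that a single-loop ascent descent method attains the upper bound without knowing $\mu$ (Theorem \ref{upper}).
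\item We prove the matching lower bound (Theorem \ref{lower}). Its core is a Hessenberg $P$-matrix whose principal submatrices all have inverses of norm ${\cal O}(\kappa)$, although the solution of the associated equation spreads over $\kappa^2$ coordinates. We embed this matrix in a cone whose projection discloses one coordinate direction per call.
\item We extend the lower bound to randomized algorithms, for general proximal mappings (Theorem \ref{random}).
\item We show that for $n+1$ equations in $n$ unknowns, deterministic algorithms need $\Omega(n)$ projections even when $\kappa\le17$ (Proposition \ref{over}).
\end{itemize}

\subsection{Organization}
Section 2 analyzes an abstract ascent descent iteration. Section 3 derives an adjoint inequality from Assumption \ref{ass}. Section 4 gives the algorithm, and Section 5 the lower bounds. Section 6 treats GAVE and minimax problems, and Section 7 concludes.

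\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $e_j$ for the coordinate vectors, and $a_+=\max\{a,0\}$, taken componentwise. Logarithms are natural.

\section{Preliminary}
We use two classical facts \cite{Moreau}. The proximal mappings are exactly the $1$-Lipschitz gradients $P=\nabla\omega$ of convex functions $\omega$, and for each of them $2P-I$ is nonexpansive. The second fact implies that
\begin{equation}\label{diff}
x\mapsto P(x+z)-P(x)\ \mbox{ is $1$-Lipschitz for every fixed }z .
\end{equation}

\begin{definition}
Let $0<\mu\le1$. A continuously differentiable function $c:\R^n\times\R^n\to\R$ is \emph{$\mu$-admissible} if $c(x,0)=0$ for all $x$, each of $\nabla_xc$ and $\nabla_rc$ is $1$-Lipschitz in each argument separately, and
$$\|\nabla_xc(x,r)\|\ge\mu\|r\|\quad\mbox{for all }x,r.$$
Its \emph{residual} is $R(x)=\nabla_rc(x,0)$.
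\end{definition}

The next lemma uses the Lyapunov function customary for ascent descent methods under a Polyak--\L ojasiewicz inequality; compare \cite{YKH}.

\begin{lemma}\label{gda}
Let $c$ be $\mu$-admissible, let $x^0\in\R^n$ and $r^0=0$, and define
\begin{equation}\label{iter}
r^{t+1}=\tfrac13\nabla_rc(x^t,r^t),\qquad x^{t+1}=x^t-\tfrac12\nabla_xc(x^t,r^{t+1}).
\end{equation}
\begin{itemize}
\item[{\rm(a)}] We have $\|R(x^t)\|^2\le3(1-\mu^2/8)^t\|R(x^0)\|^2$ for all $t$.
\item[{\rm(b)}] The set $Z=R^{-1}(0)$ is nonempty and connected, and ${\rm dist}(x,Z)\le C_\mu\|R(x)\|$ for all $x$, where $C_\mu$ depends only on $\mu$.
\end{itemize}
\end{lemma}
{\bf Proof}. The function $r\mapsto c(x,r)-\frac32\|r\|^2$ is $2$-strongly concave with $4$-Lipschitz gradient. At $r=0$ it has value $0$ and gradient $R(x)$. Hence its maximum $\Psi(x)$ and its maximizer $r_*(x)$ satisfy
\begin{equation}\label{sand}
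\tfrac18\|R(x)\|^2\le\Psi(x)\le\tfrac14\|R(x)\|^2,\qquad\|r_*(x)\|^2\le\Psi(x)\le2\|r_*(x)\|^2 .
\end{equation}
From $3r_*(x)=\nabla_rc(x,r_*(x))$ we see that $r_*$ is $\frac12$-Lipschitz. By Danskin's theorem, $\nabla\Psi(x)=\nabla_xc(x,r_*(x))$. So $\nabla\Psi$ is $\frac32$-Lipschitz and $\|\nabla\Psi\|^2\ge\mu^2\Psi/2$.

Put $\beta_t=\|r^t-r_*(x^t)\|$ and $d^t=\nabla_xc(x^t,r^{t+1})$. Then $\|r^{t+1}-r_*(x^t)\|\le\beta_t/3$, and therefore
$$\|d^t-\nabla\Psi(x^t)\|\le\beta_t/3,\qquad\beta_{t+1}\le\beta_t/3+\|d^t\|/4 .$$
Together with the descent lemma, these give
\begin{align*}
\Psi(x^{t+1})&\le\Psi(x^t)-\tfrac12\ip{\nabla\Psi(x^t)}{d^t}+\tfrac3{16}\|d^t\|^2\\
&\le\Psi(x^t)-\tfrac14\|\nabla\Psi(x^t)\|^2-\tfrac1{16}\|d^t\|^2+\tfrac1{36}\beta_t^2,\\
\tfrac12\beta_{t+1}^2&\le\tfrac19\beta_t^2+\tfrac1{16}\|d^t\|^2 .
\end{align*}
Adding, we find that $\Lambda_t=\Psi(x^t)+\beta_t^2/2$ satisfies $\Lambda_{t+1}\le(1-\mu^2/8)\Lambda_t$. By \eqref{sand}, $\Lambda_0\le\frac38\|R(x^0)\|^2$ and $\|R(x^t)\|^2\le8\Lambda_t$. This proves (a).

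Since $\nabla_xc(x,0)=0$, we have
$$\|x^{t+1}-x^t\|\le\tfrac12\|r^{t+1}\|\le\tfrac12(\|r_*(x^t)\|+\beta_t/3)\le\sqrt{\Lambda_t}\le(1-\mu^2/8)^{t/2}\|R(x^0)\| .$$
Thus $x^t$ converges to a point $x^\infty\in Z$ with $\|x^\infty-x^0\|\le C_\mu\|R(x^0)\|$, and the convergence is locally uniform in $x^0$. The mapping $x^0\mapsto x^\infty$ is therefore continuous, and it fixes every point of $Z$. Its image $Z$ is connected, which proves (b). \hfill$\Box$

\section{Properties of well-posed projection equations}
A gradient method for $\|F(x)-b\|^2$ would use the vectors $F'(x)^Tr$, which need not exist and are discontinuous in $x$. We replace them by the finite differences
$$G_x(r)=A^Tr+P(x+B^Tr)-P(x).$$
Assumption \ref{ass} bounds these from below, however large $r$ is.

\begin{proposition}\label{adj}
Let Assumption \ref{ass} be satisfied. Then $\|G_x(r)\|\ge\mu\|r\|$ for all $x,r\in\R^n$.
\end{proposition}
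{\bf Proof}. Replacing $(A,B,\mu,r)$ by $(A/L,B/L,\mu/L,Lr)$, we may assume $L=1$. With $P=\nabla\omega$, define
\begin{equation}\label{c}
c(x,r)=\omega(x+B^Tr)-\omega(x)+\ip r{Ax-b},
\end{equation}
so that
\begin{equation}\label{gradc}
\nabla_xc(x,r)=G_x(r),\qquad\nabla_rc(x,r)=Ax+BP(x+B^Tr)-b .
\end{equation}
By \eqref{diff} and $L=1$, both gradients are $1$-Lipschitz in each argument.

Fix $x$ and $q\in\R^n$. Consider $\tilde c(r,z)=c(x+z,r)-c(x,r)-\ip qz$, with $r$ as the first variable. Then $\tilde c(r,0)=0$ and
$$\nabla_r\tilde c(r,z)=F(x+B^Tr+z)-F(x+B^Tr),\qquad\nabla_z\tilde c(r,z)=G_{x+z}(r)-q .$$
Again by \eqref{diff}, these are $1$-Lipschitz in each argument, and $\|\nabla_r\tilde c\|\ge\mu\|z\|$ by Assumption \ref{ass}. So $\tilde c$ is $\mu$-admissible with residual $G_x(r)-q$. By Lemma \ref{gda}(b), every fibre $G_x^{-1}(q)$ is nonempty and connected, and
\begin{equation}\label{eb}
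{\rm dist}(r,G_x^{-1}(q))\le C_\mu\|G_x(r)-q\|\quad\mbox{for all }r,q .
\end{equation}

We claim that $G_x$ is injective. Let $r$ be a point at which $G_x$ is differentiable. Suppose a unit vector $u$ is orthogonal to the range of $G_x'(r)$. For $s>0$, \eqref{eb} provides $r_s$ with $G_x(r_s)-G_x(r)=su$ and $\|r_s-r\|\le C_\mu s$. Taking the inner product with $u$ gives $s=o(s)$, which is absurd. Hence $G_x'(r)$ is invertible and $r$ is isolated in its fibre. By connectedness, that fibre is $\{r\}$.

Now let $G_x(r_1)=G_x(r_2)$. By Rademacher's theorem, there are points of differentiability $r\to r_1$. For these points, \eqref{eb} gives $\|r_2-r\|\le C_\mu\|G_x(r_1)-G_x(r)\|\to0$. So $r_1=r_2$, and $G_x$ is a bijection with a $C_\mu$-Lipschitz inverse.

It remains to identify the constant. Wherever $P'$ exists it is symmetric, being the derivative of a gradient. By the theorems of Rademacher and Fubini, for almost every $x$ we therefore have
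$$G_x'(r)=F'(x+B^Tr)^T\quad\mbox{for almost every }r .$$
The smallest singular value of this square matrix is at least $\mu$. Since $G_x$ maps null sets to null sets, the Lipschitz mapping $G_x^{-1}$ has derivative of norm at most $1/\mu$ almost everywhere, and so it is $(1/\mu)$-Lipschitz. As $G_x(0)=0$, the inequality follows for almost every $x$, and by continuity for all $x$. \hfill$\Box$

\begin{remark}\label{reform}
The proposition yields a reformulation of \eqref{eq} of the kind sought in \cite{DWZ}. Let $m=\frac12\|\cdot\|^2-\omega$, which is the Moreau envelope of $\varphi$ up to a constant. The problem
\begin{equation}\label{newmm}
\begin{array}{rl}
\displaystyle\min_x\max_{y,r}&m(x)+\ip r{(A+B)x-b}-m(y)-\frac12\left(3L^2\|r\|^2-\|B^Tr\|^2\right)\\[4pt]
\mbox{subject to}&x+B^Tr-y=0
\end{array}
\end{equation}
is a smooth convex-concave instance of \eqref{mm}. Eliminating $y$ leaves the objective $c(x,r)-\frac32L^2\|r\|^2$, with $c$ as in \eqref{c}. At a stationary point we have $G_x(r)=0$, hence $r=0$, and hence $F(x)=b$. The value function of \eqref{newmm} plays the role of the D-gap function \cite{Peng,YTF}.
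\end{remark}

\section{A single-loop ascent descent method}
The following algorithm alternates one ascent step and one descent step for \eqref{newmm}, with $y$ eliminated. Each iteration evaluates $P$ three times.

\begin{algorithm}\label{alg}
Input $x^0\in\R^n$ and a positive integer $T$. Set $r^0=0$.\\
\mbox{}\hspace{0.2cm}{\bf for} $t=0,1,\ldots,T-1$ {\bf do}\\[3pt]
\mbox{}\hspace{0.8cm}$r^{t+1}=\dfrac1{3L^2}\left[Ax^t+BP(x^t+B^Tr^t)-b\right]$\\[5pt]
\mbox{}\hspace{0.8cm}$x^{t+1}=x^t-\dfrac12\left[A^Tr^{t+1}+P(x^t+B^Tr^{t+1})-P(x^t)\right]$\\[3pt]
\mbox{}\hspace{0.2cm}{\bf end for}\\
\mbox{}\hspace{0.2cm}Return the last iterate.
\end{algorithm}

\begin{theorem}\label{upper}
Let Assumption \ref{ass} be satisfied. Then \eqref{eq} has a unique solution $x^*$, and for every $x^0$ the iterates of Algorithm \ref{alg} satisfy
$$\mu^2\|x^t-x^*\|^2\le\|F(x^t)-b\|^2\le3\left(1-\frac1{8\kappa^2}\right)^t\|F(x^0)-b\|^2 .$$
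In particular, $x^t$ is an $\epsilon$-solution whenever $t\ge8\kappa^2\log(3/\epsilon^2)$.
\end{theorem}
{\bf Proof}. Dividing $A$, $B$ and $b$ by $L$ multiplies $r^t$ by $L$ and leaves $x^t$ unchanged. So we may assume $L=1$ and $\mu=1/\kappa$. By \eqref{gradc} and Proposition \ref{adj}, the function \eqref{c} is $\mu$-admissible with residual $F-b$, and Algorithm \ref{alg} is the iteration \eqref{iter}. The assertions follow from Lemma \ref{gda} and Assumption \ref{ass}. \hfill$\Box$

\section{Lower complexity bounds}
Throughout this section we fix $\delta\in(0,1/2]$ and an integer $N\ge2$, and put
$$\theta=1-\delta,\qquad\gamma=\theta+\delta^2=\delta+\theta^2\in[\tfrac34,1],\qquad\rho=\theta/\gamma=1-\delta^2/\gamma .$$
Our instances will have condition number ${\cal O}(1/\delta)$, while each oracle call will reduce the attainable residual only by the factor $\rho\approx1-\delta^2$.

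\subsection{A Hessenberg $P$-matrix}
Define $H\in\R^{N\times N}$ by
$$H_{ij}=\delta\theta^{j-i}\ \ (i\le j),\qquad H_{j+1,j}=-\theta,\qquad H_{ij}=0\ \ (i>j+1).$$

\begin{lemma}\label{hess}
For every $D={\rm diag}(\lambda_1,\ldots,\lambda_N)$ with $\lambda_j\in[0,1]$, the matrix $H_D=I-D+HD$ is invertible and $\|DH_D^{-1}\|\le6/\delta$.
\end{lemma}
{\bf Proof}. Every principal submatrix $H_{JJ}$ has positive entries on and above the diagonal, nonpositive entries on the subdiagonal, and zeros below it. A matrix with this classical sign pattern \cite{BS} has positive determinant. Indeed, expand along the first column: the two minors that occur have the same pattern, so induction applies.

Fix $p\in\R^N$. Column $j$ of $H_D$ is affine in $\lambda_j$ and independent of the other $\lambda_i$. Hence
$$\det H_D=\sum_J\pi_J\det H_{JJ}>0,\qquad\pi_J=\prod_{j\in J}\lambda_j\prod_{j\notin J}(1-\lambda_j),$$
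where the empty determinant is $1$. Let $u=DH_D^{-1}p$. By Cramer's rule, $u\det H_D$ is also affine in each $\lambda_j$ separately. So $u$ is a convex combination of its values at the vertices $\lambda\in\{0,1\}^N$, with weights proportional to $\pi_J\det H_{JJ}$. It therefore suffices to treat a vertex. There $u$ is supported on a set $J$, and $(Hu)_j=p_j$ for $j\in J$.

Put $s_j=\sum_{i\ge j}\theta^{i-j}u_i$, $s_{N+1}=0$ and $u_0=0$. Then
\begin{equation}\label{state}
u_j=s_j-\theta s_{j+1}\quad(1\le j\le N),\qquad\delta s_j-\theta u_{j-1}=p_j\quad(j\in J).
\end{equation}
Split $J$ into maximal runs of consecutive indices, and let $S=\{i_0,\ldots,i_1\}$ be one of them. By \eqref{state}, $\delta s_{i_0}=p_{i_0}$ and $\gamma s_j=\theta s_{j-1}+p_j$ for $i_0<j\le i_1$. Thus
$$s_j=\frac{\rho^{j-i_0}}\delta p_{i_0}+\frac1\gamma\sum_{i_0<i\le j}\rho^{j-i}p_i\qquad(j\in S).$$
Since $\sum_{i\ge0}\rho^{2i}\le\sum_{i\ge0}\rho^i=\gamma/\delta^2$, the Cauchy--Schwarz inequality and Young's convolution inequality give, respectively,
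$$|s_{i_1}|\le2\|p_S\|/\delta,\qquad\|s_S\|\le2\|p_S\|/\delta^2 .$$

For $i_0\le j<i_1$ we have $u_j=(\delta s_{j+1}-p_{j+1})/\theta$. These entries form a vector of norm at most $2(2/\delta+1)\|p_S\|\le5\|p_S\|/\delta$. For the last entry of the run, let $i_0'$ be the first index of the next run. Then
$$|u_{i_1}|\le|s_{i_1}|+|s_{i_0'}|\le(2\|p_S\|+|p_{i_0'}|)/\delta,$$
where the terms with $i_0'$ are absent if there is no next run. The last entries of all runs therefore form a vector of norm at most $3\|p\|/\delta$. Altogether, $\|u\|^2\le(25+9)\|p\|^2/\delta^2$. \hfill$\Box$

\medskip
We now place $H$ in a larger space. Let $v_0,\ldots,v_{N+1}\in\R^d$ be orthonormal and let $\sigma=\sqrt{1-\theta^2}$. Define
$$w_0=v_0,\qquad w_{j+1}=\theta w_j+\sigma v_{j+1},\qquad o_j=\sigma w_j-\theta v_{j+1}\qquad(0\le j\le N).$$
The pair $(o_j,w_{j+1})$ is a plane rotation of $(w_j,v_{j+1})$. Consequently $o_0,\ldots,o_N,w_{N+1}$ are orthonormal and $w_j=\sigma o_j+\theta w_{j+1}$. Iterating this identity gives
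\begin{equation}\label{tail}
w_{k+1}=\sum_{j=k+1}^N\sigma\theta^{j-k-1}o_j+\theta^{N-k}w_{N+1}.
\end{equation}
For $1\le j\le N$, put
\begin{equation}\label{hj}
h_j=\frac\delta\sigma w_j-\theta v_{j+1}=\frac{o_j-\theta^2v_{j+1}}{1+\theta},
\end{equation}
where the two expressions agree because $\sigma^2=\delta(1+\theta)$. Let $V$ and $U$ be the $d\times N$ matrices with columns $v_j$ and $h_j-v_j$, $1\le j\le N$. The first expression in \eqref{hj} shows that $V^TU=H-I$, and the second shows that $\|U\|\le2$.

\begin{lemma}\label{model}
Let $f_1,\ldots,f_N:\R\to\R$ be nondecreasing and $1$-Lipschitz, and put $\Phi(x)=x+U\big(f_j(\ip x{v_j})\big)_{j=1}^N$. Write $\Phi_0(x)=x+U(V^Tx)_+$.
\begin{itemize}
\item[{\rm(a)}] For all $x,x'$, we have $\|x-x'\|\le(13/\delta)\|\Phi(x)-\Phi(x')\|$.
\item[{\rm(b)}] If $1\le k<N$ and $x$ is orthogonal to $v_{k+1},\ldots,v_N$, then $\|\Phi_0(x)-v_1\|\ge\exp(-2\delta^2k)$.
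\end{itemize}
\end{lemma}
{\bf Proof}. (a) Let $p=\Phi(x)-\Phi(x')$ and $a=V^T(x-x')$. Then $p=x-x'+UDa$ for some $D$ as in Lemma \ref{hess}, so $V^Tp=H_Da$. Hence $\|Da\|\le6\|p\|/\delta$ and $\|x-x'\|\le(1+12/\delta)\|p\|$.

(b) Define $\ell\in\R^N_+$ by $\ell_1=1$, $\ell_j=(\delta/\theta)\rho^{2-j}$ for $2\le j\le k+1$, and $\ell_j=0$ otherwise. For $j\le k$ we have $\delta\sum_{i\le j}\theta^{j-i}\ell_i=\theta\ell_{j+1}$. This is clear for $j=1$, and the inductive step is the identity $(\theta^2+\delta)\ell_j=\theta\ell_{j+1}$. Thus $\ell$ is orthogonal to the first $k$ columns of $H$. With $a=V^Tx$, which is supported on the first $k$ indices, we obtain
$$\ip\ell{V^T(\Phi_0(x)-v_1)}=\ip\ell{(a-a_+)+Ha_+-e_1}\le-1 .$$
Moreover, $\rho^{-1}=1+\delta^2/\theta$ and $\theta\ge1/2$, so
$$\|\ell\|^2=1+\frac{\delta^2}{\theta^2}\,\frac{\rho^{-2k}-1}{\rho^{-2}-1}\le1+\frac{\rho^{-2k}-1}{2\theta}\le\rho^{-2k}.$$
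Therefore $\|\Phi_0(x)-v_1\|\ge\rho^k\ge\exp(-2\delta^2k)$. \hfill$\Box$

\subsection{Projection onto a polyhedral cone}
An algorithm that could multiply by both $H$ and $H^T$ would solve $Hu=e_1$ in ${\cal O}(\delta^{-1}\log\epsilon^{-1})$ steps. We must therefore realize $\Phi_0$ through a projection that gives no access to the unexplored columns of $H$. Planar wedges have the required one-way property. For the cone $\{(a,\zeta)\in\R^2:a\le\zeta,\ \zeta\ge0\}$, inspection of its four faces shows that the projection of $(a,\zeta)$ is $(\hat a,\hat\zeta)$, where
\begin{equation}\label{wedge}
\hat\zeta=\max\{\zeta,\,(a+\zeta)/2,\,0\},\qquad\hat a=\min\{a,\hat\zeta\}.
\end{equation}
So $a$ influences $\hat\zeta$, but $a=0$ implies $\hat a=0$ for every $\zeta$.

\begin{theorem}\label{lower}
Let $\delta\in(0,1/2]$, let $T\ge0$ be an integer, and let $n=4d$ with $d\ge5T+8$. There are $B\in\R^{n\times n}$ and a unit vector $b$ with the following property. For every deterministic oracle algorithm making at most $T$ calls, there is a polyhedral cone $K\subset\R^n$ such that $F(X)=X+BP_K(X)$ has condition number at most $650/\delta$, and the output $X$ of the algorithm satisfies
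\begin{equation}\label{lb}
\|F(X)-b\|\ge\tfrac17\exp\big(-2\delta^2(T+1)\big).
\end{equation}
\end{theorem}
{\bf Proof}. Let $N=T+2$. Write $X=(x,y)$ with $x\in\R^d$ and $y=(y_1,y_2,y_3)\in(\R^d)^3$. Fix orthonormal $v_0,v_1$, and set $b=(v_1,0)$ and
$$B(x,y)=(B_0y,0),\qquad B_0y=\frac6{1+\theta}y_1-\frac{3\theta^2}{1+\theta}y_2-3y_3 .$$
Then $\|B\|\le6$. The remaining vectors $v_2,\ldots,v_{N+1}$ will be chosen in Step 4.

\emph{Step 1: the cone.} For $1\le j\le N$, define
$$a_j=\ip x{v_j},\qquad
\begin{pmatrix}\zeta_{j1}\\\zeta_{j2}\\\zeta_{j3}\end{pmatrix}
=\frac13\begin{pmatrix}1&2&2\\2&1&-2\\2&-2&1\end{pmatrix}
\begin{pmatrix}\ip{y_1}{o_j}\\\ip{y_2}{v_{j+1}}\\\ip{y_3}{v_j}\end{pmatrix},
$$
and put $\xi=\ip{y_1}{w_{N+1}}$. The displayed matrix, with its factor $\frac13$, is orthogonal. So these $4N+1$ linear forms are orthonormal coordinates of $X$. Let
$$K=\{X:\ \xi\ge0,\ \ a_j\le\zeta_{j1}\mbox{ and }\zeta_{j1},\zeta_{j2},\zeta_{j3}\ge0\mbox{ for }1\le j\le N\}.$$
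The projection $P_K$ applies \eqref{wedge} to each pair $(a_j,\zeta_{j1})$ and replaces $\zeta_{j2}$, $\zeta_{j3}$ and $\xi$ by their positive parts. It leaves the orthogonal complement of these coordinates unchanged.

\emph{Step 2: the condition number.} We have $F(x,y)=(F_1(x,y),y)$. The coordinate $\zeta_{j1}$ belongs to the unit vector $n_j=(o_j,2v_{j+1},2v_j)/3$ of the $y$-space, and $B_0n_j=2(h_j-v_j)$ by \eqref{hj}. Among the $y$-coordinates of $P_K(X)$, only the $\hat\zeta_{j1}$ depend on $x$. Hence
$$F_1(x,y)=x+U\big(\max\{2\zeta_{j1},\,a_j+\zeta_{j1},\,0\}\big)_{j=1}^N+q(y),$$
where $q$ is independent of $x$ and $q(0)=0$. So Lemma \ref{model}(a) applies to $F_1(\cdot,y)$ for every $y$, and $F_1(\cdot,0)=\Phi_0$. Since $F_1$ is $6$-Lipschitz in $y$, for $X=(x,y)$ and $X'=(x',y')$ we have
$$\|F_1(x,y)-F_1(x',y)\|\le\|F_1(X)-F_1(X')\|+6\|y-y'\|\le7\|F(X)-F(X')\| .$$
It follows that $\|X-X'\|\le(91/\delta+1)\|F(X)-F(X')\|$. As $L\le7$, the condition number is at most $650/\delta$. In the same way,
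\begin{equation}\label{res}
\|\Phi_0(x)-v_1\|\le\|F_1(X)-v_1\|+6\|y\|\le7\|F(X)-b\| .
\end{equation}

\emph{Step 3: one call discloses one vector.} Let $1\le k\le N$, and suppose that $x,y_1,y_2,y_3$ are orthogonal to $v_{k+1},\ldots,v_{N+1}$. We claim that $P_K(X)$ is determined by $X$ and $v_0,\ldots,v_{k+1}$.

The contributions to $P_K(X)-X$ of the coordinates with $j\le k$ involve only these vectors. For the other coordinates, put $s=\ip{y_1}{w_{k+1}}$. For $j>k$ we have $\ip{y_1}{w_j}=\theta^{j-k-1}s$, and so
$$a_j=0,\qquad(\zeta_{j1},\zeta_{j2},\zeta_{j3})=\tfrac13\sigma\theta^{j-k-1}s\,(1,2,2),\qquad\xi=\theta^{N-k}s .$$
If $s\ge0$, the projection changes none of these coordinates. If $s<0$, it makes all of them zero, and by \eqref{tail} this amounts to subtracting $sw_{k+1}$ from $y_1$. Since $w_{k+1}$ is determined by $v_0,\ldots,v_{k+1}$, the claim follows.

\emph{Step 4: the choice of the vectors.} We use a resisting oracle in the sense of \cite{NY}. We may assume that the algorithm makes exactly $T$ calls $X^1,\ldots,X^T$, and we denote its output by $X^{T+1}$. When $X^k$ is announced, we choose a unit vector $v_{k+1}$ orthogonal to $v_0,\ldots,v_k$ and to the four blocks of each of $X^1,\ldots,X^k$. If $k\le T$, we answer with the vector described in Step 3. At the end we choose $v_{N+1}=v_{T+3}$ orthogonal to all earlier vectors and blocks. These choices are possible because $d\ge(T+4)+4(T+1)$.

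By Step 3, every answer is the true projection onto the resulting cone $K$. The first block of the output is orthogonal to $v_N$. Hence Lemma \ref{model}(b) with $k=T+1$, together with \eqref{res}, gives \eqref{lb}. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{main}}. The upper bound is Theorem \ref{upper}. For the lower bound, apply Theorem \ref{lower} with $\delta=5000/\kappa$ and $x^0=0$, so that the initial residual is $1$. If the output is an $\epsilon$-solution, then
$$T+1\ge\frac{\kappa^2}{5\cdot10^7}\log\frac1{7\epsilon}\ge2 .$$
Thus $T\ge(T+1)/2$. Since $\log(1/(7\epsilon))\ge\frac12\log(1/\epsilon)$ for $\epsilon\le1/50$, the bound follows. \hfill$\Box$

\subsection{Randomized algorithms}
A random query is not exactly orthogonal to the hidden vectors. For general proximal mappings we can make the instance insensitive to small inner products, and then use random rotations as in \cite{CDHS,WS}.

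\begin{theorem}\label{random}
Let $\delta\in(0,1/2]$ and let $T\ge0$ be an integer. For all sufficiently large even $n$, there are $A,B\in\R^{n\times n}$ and a unit vector $b$ with the following property. For every randomized oracle algorithm making at most $T$ calls, there is a proximal mapping $P$ such that $F(0)=0$, the condition number of $F$ is at most $5000/\delta$, and the output satisfies \eqref{lb} with probability at least $9/10$.
\end{theorem}
{\bf Proof}. Let $N=T+2$, $\beta=\exp(-2\delta^2(T+1))$, $\nu=\delta\beta/(2\cdot10^4)$ and $\tau=\nu/\sqrt N$. Define
$$\psi(a,\eta)={\rm sign}(\eta)\int_0^{a_+}\min\{|\eta|,s\}\,ds .$$
Its partial derivatives are $\psi_a={\rm sign}(\eta)\min\{|\eta|,a_+\}$ and $\psi_\eta=(a-|\eta|)_+$. Both are $1$-Lipschitz in each argument and vanish for $a\le0$. For $X=(x,y)\in\R^d\times\R^d$, put
\begin{equation}\label{f}
f(X)=\sum_{j=1}^N\psi\big(\ip x{v_j}-\tau\|X\|,\ \ip y{h_j-v_j}\big).
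\end{equation}
Let $p(X),u(X)\in\R^N$ be the vectors of values of $\psi_a$ and $\psi_\eta$ at these arguments. Both are $4$-Lipschitz in $X$ and vanish at $0$. We have
$$\nabla f(X)=\big(Vp(X),Uu(X)\big)-E(X),\qquad E(X)=\tau\Big(\sum_jp_j(X)\Big)\frac X{\|X\|},\quad E(0)=0 .$$
The scalar factor $\tau\sum_jp_j$ is $4\nu$-Lipschitz and vanishes at $0$, so $E$ is $8\nu$-Lipschitz. Hence $\nabla f$ is Lipschitz with constant $\sqrt{80}+8\nu\le10$. It follows that $P(X)=X/2+\nabla f(X)/20$ is a $1$-Lipschitz gradient of a convex function, that is, a proximal mapping.

Take $A(x,y)=(x-10y,y)$, $B(x,y)=(20y,0)$ and $b=(v_1,0)$. Then $L\le31$ and $F(X)=(F_1(X),y)$, where
$$F_1(X)=x+U\big(V^Tx-\tau\|X\|{\bf 1}-|U^Ty|\big)_+-E_y(X).$$
Here ${\bf 1}$ is the vector of ones and $E_y$ is the second block of $E$. Given $X$ and $X'$, apply Lemma \ref{model}(a) to the functions $f_j(a)=(a-\tau\|X\|-|(U^Ty)_j|)_+$, with the thresholds frozen at $X$. This gives
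$$\|x-x'\|\le\frac{13}\delta\big(\|F_1(X)-F_1(X')\|+4\|y-y'\|+10\nu\|X-X'\|\big).$$
Since $130\nu/\delta\le1/2$, we get $\|X-X'\|\le(131/\delta)\|F(X)-F(X')\|$. The condition number is thus at most $31\cdot131/\delta<5000/\delta$.

Next we show that \eqref{lb} holds whenever $|\ip x{v_N}|\le\tau\|X\|$. We may assume $\|F(X)-b\|\le1$, so that $\|X\|\le262/\delta$. Put $\tilde x=x-\ip x{v_N}v_N$. Since $\Phi_0$ is $3$-Lipschitz and $\|\Phi_0(x)-F_1(X)\|\le4\|y\|+10\nu\|X\|$, Lemma \ref{model}(b) gives
$$\beta\le\|\Phi_0(\tilde x)-v_1\|\le5\|F(X)-b\|+13\nu\|X\|\le5\|F(X)-b\|+\tfrac27\beta .$$
This is \eqref{lb}.

Finally, fix $v_0,v_1$ and draw the orthonormal vectors $v_2,\ldots,v_{N+1}$ uniformly in their orthogonal complement. Consider the modified run in which the $k$-th call is answered with the sum \eqref{f} truncated to $j\le k$. Let $X^k=(x^k,y^k)$, $1\le k\le T+1$, be its queries and its output. Then $X^k$ depends only on the random seed and on $v_0,\ldots,v_k$. Conditionally on these, each $v_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Markov's inequality and a union bound, if $d\ge N+5N^2/\tau^2$, then with probability at least $9/10$
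$$|\ip{x^k}{v_j}|\le\tau\|X^k\|\qquad\mbox{for all }1\le k<j\le N .$$
On this event the omitted terms have zero gradient at each query. So the modified run coincides with the true run, and its output satisfies \eqref{lb}. By averaging, some fixed choice of the vectors has the same property with probability at least $9/10$ over the seed. \hfill$\Box$

\medskip
With $\delta=5000/\kappa$ as before, the lower bound of Theorem \ref{main} for the full class \eqref{eq} therefore holds for all randomized algorithms that succeed with probability greater than $1/10$.

\subsection{Overdetermined equations}
Rectangular matrices are allowed in \cite{DWZ}, and Assumption \ref{ass} still makes sense for them. However, Theorem \ref{upper} does not extend to this case.

\begin{proposition}\label{over}
Let $d\ge2T+3$ and $n=2d+1$. There are $A,B\in\R^{(n+1)\times n}$ and a unit vector $b$ with the following property. For every deterministic oracle algorithm making at most $T$ calls, there is a polyhedral cone $K$ such that $AX+BP_K(X)=b$ is solvable and has condition number at most $17$, but the residual of the output is at least $1/3$.
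\end{proposition}
{\bf Proof}. Write $X=(x,s,y)\in\R^d\times\R\times\R^d$. For a unit vector $v$, put $\zeta_\pm=(s\pm\ip yv)/\sqrt2$ and $K=\{X:\ip xv\le\zeta_+,\ \zeta_+\ge0,\ \zeta_-\ge0\}$. With $P_K(X)=(\hat x,\hat s,\hat y)$, let
$$F(X)=(x-2\sqrt2\,\hat y,\ 2\sqrt2\,\hat s,\ s,\ y),\qquad b=(0,1,0,0).$$
Then $L=1+2\sqrt2$, and $F(v,0,0)=b$ by \eqref{wedge}. For the first two blocks of $F$, the vector $F_1+F_2v-x$ depends only on $(s,y)$. Moreover, $(F_1,F_2)$ is $2\sqrt2$-Lipschitz in $(s,y)$. Hence $\|x-x'\|\le3\sqrt2\|F(X)-F(X')\|$, and the condition number is at most $\sqrt{19}\,L<17$.

If $x$ and $y$ are orthogonal to $v$, then $P_K(X)=(x,s_+,y)$. Answer all calls in this way. Then choose $v$ orthogonal to the blocks $x$ and $y$ of all queries and of the output. The squared residual of the output is at least $(2\sqrt2s_+-1)^2+s^2\ge1/9$. \hfill$\Box$

\section{Applications}
\subsection{Absolute value equations and variational inequalities}
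Let $K$ be polyhedral, and suppose that the square equation $Ax+BP_K(x)=b$ has a unique solution for every $b$. Then $F$ is a piecewise affine bijection. Its inverse is affine on each of finitely many polyhedra covering $\R^n$, and so it is Lipschitz continuous. Hence Assumption \ref{ass} holds, and Algorithm \ref{alg} converges globally and linearly under unique solvability alone.

For the GAVE $Ax+B|x|=b$, we have $|x|-|x'|=D(x-x')$ with $D$ diagonal and $\|D\|\le1$. So one may take $\mu=\min_D\sigma_{\min}(A+BD)$ over these matrices. This number is positive exactly when the GAVE is uniquely solvable for all $b$; see \cite[Theorem 3.1]{XQH}, where the result is attributed to Wu and Shen.

The instances of Theorem \ref{lower} have $A=I$. They are thus normal maps of linear complementarity problems over cones, with $M=I+B$. So Theorem \ref{main} also determines the projection complexity of well-posed affine variational inequalities.

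\subsection{Linearly constrained minimax problems}
For \eqref{mm}, write $z=(x,y,\lambda)$, $\chi(z)=g(x)+h(y)$ and $q=(0,0,a)$, and put
$$M=\begin{pmatrix}0&C&A_1^T\\-C^T&0&-A_2^T\\A_1&A_2&0\end{pmatrix},\qquad{\cal T}(z)=Mz+\partial\chi(z)+q .$$
The zeros of ${\cal T}$ are the stationary points in the sense of \cite{DWZ}, together with their multipliers.

\begin{theorem}\label{minimax}
Suppose that ${\cal T}^{-1}$ is single-valued and $s$-Lipschitz on the whole space, and let $\ell\ge\|M\|$ be positive. Apply Algorithm \ref{alg} with $A=I$, $B=M/\ell-I$, $b=-q/\ell$ and $P=\prox_{\chi/\ell}$, and denote its iterates by $w^t$. Then $z^t=P(w^t)$ converges to the unique zero of ${\cal T}$, and
$${\rm dist}(0,{\cal T}(z^t))^2\le3\ell^2\left(1-\frac1{72(1+2s\ell)^2}\right)^t\|F(w^0)-b\|^2 .$$
\end{theorem}
{\bf Proof}. For $z=P(w)$ we have $\ell(w-z)\in\partial\chi(z)$, and hence $\ell(F(w)-b)\in{\cal T}(z)$. Thus $\|P(w)-P(w')\|\le s\ell\|F(w)-F(w')\|$. Since $w=F(w)-BP(w)$ and $\|B\|\le2$, Assumption \ref{ass} holds with $1/\mu=1+2s\ell$ and $L\le3$. Now apply Theorem \ref{upper}. \hfill$\Box$

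\medskip
This result needs neither strong concavity, nor a lower bound on the dual value function, nor a bounded domain. Its stability hypothesis replaces those assumptions of \cite{DWZ} and is not implied by them. The method uses the proximal mappings of $g$ and $h$. Quadratic parts of $g$ and $h$ can be moved into $M$ without changing the proof.

\section{Some concluding remarks}
We have shown that well-posedness alone makes square projection equations solvable at a dimension-free linear rate, and that the optimal number of projections is $\Theta(\kappa^2\log\epsilon^{-1})$. The hard instances have dimension growing with the number of calls, and the hidden object in them is the set $K$. They therefore say nothing about algorithms tailored to one known cone, such as the orthant.

Two questions remain open. Our randomized lower bound uses a general proximal mapping, and we do not know whether it holds for projections. Also, the stationarity system of \eqref{mm} has a symmetry that our hard instances lack, so we do not claim that the dependence on $s\ell$ in Theorem \ref{minimax} is optimal for that subclass.

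\end{document}
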